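\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\ep}{\epsilon}
\newcommand{\bigo}{\mathcal O}

\begin{document}
\title[Extrapolation from general initial vectors]{Simple extrapolation for clustered eigenvalues from general initial vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper analyzes the simple extrapolation of the power method due to Nigam and Pollock, who proved its convergence for initial vectors spanned by two eigenvectors. That restriction is removed here for symmetric positive semi-definite matrices. After sufficiently many preliminary power steps, the unmodified method converges from any vector with a dominant component, at a rate no worse than the ratio $r$ of the second eigenvalue to the first. The main result concerns $r$ close to one, with the remaining eigenvalue ratios at most a fixed $q<1$. Under explicit conditions on the number of preliminary steps, the error first decays like $r^{j^2/2}$, and afterwards at a linear rate bounded away from one independently of $r$. For $q\ge 3/4$ the bound on the asymptotic rate tends to $q$ as $r\to1$. It is also shown that no estimate with a dimension-independent constant can have a rate below $q$.
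\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The power method reduces the error in the dominant eigenvector by the factor $r=\lambda_2/\lambda_1$ per step, so it is slow when the two largest eigenvalues are close. Nigam and Pollock \cite{NP} proposed to combine consecutive iterates, using the ratio of the last two residual norms as the extrapolation parameter. Their main result, \cite[Theorem 1]{NP}, concerns a positive semi-definite matrix with $r>1/2$, and an initial vector in the span of the first two eigenvectors. After some preliminary power steps, the $j$th parameter is close to $-r^j$ and the error decays like $r^{j(j+1)/2}$. Their experiments use general initial vectors, for which the residual may oscillate and the theorem does not apply.

This paper supplies a convergence theory for general initial vectors. The matrix is symmetric positive semi-definite, the initial vector has a component in the dominant eigenspace, and $q\lambda_1$ bounds the eigenvalues below $\lambda_2$. Three results are proved.

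First, for every $r\in(0,1)$ and sufficiently many preliminary steps, the method converges with asymptotic rate at most $\min\{r,C(r)\sqrt q\}$ (theorem \ref{thm:all}).

Second, suppose $q$ is fixed and $r$ is close enough to one. Assume the condition of \cite{NP} on the number of preliminary steps, together with one more that costs $\bigo(\log(1/(1-r)))$ steps for fixed initial coefficients. Then the law $r^{j(j+1)/2}$ holds, up to a small relative error in the exponent, while $r^j\ge q$. Afterwards the error is bounded geometrically, independently of $r$. The asymptotic rate is at most $\rho_*(q)+o(1)$ as $r\to1$, for an explicit $\rho_*(q)<1$ which equals $q$ when $q\ge3/4$. In this regime the method is asymptotically as fast as the power method would be with $\lambda_2$ deleted from the spectrum. This is the main result, theorem \ref{thm:main}.

Third, no bound whose constant is independent of the dimension can have a rate below $q$ (theorem \ref{thm:lower}).

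Several related accelerations have been studied. The momentum method of \cite{DHMRX}, given $\lambda_2$, has the rate $r/(1+\sqrt{1-r^2})$. Methods which estimate the optimal momentum parameter are developed in \cite{RJRH} and \cite{APZ}, the latter by means of residual ratios. The rate they aim at tends to one with $r$, whereas the bound of theorem \ref{thm:main} does not. Extrapolation is applied to the Arnoldi method in \cite{PS}. Residual ratios are used in \cite{HPXZ} to tune Nesterov's method \cite{Nes} toward its optimal constant parameter; the analysis of that variant replaces the measured ratio by a spectral radius. The oscillations that momentum produces are described in \cite{OC}. To our knowledge, \cite[Theorem 1]{NP} is the only earlier convergence theorem for the method considered here.

Krylov projection methods are well known to become insensitive to isolated extreme eigenvalues, see for instance \cite{SV}, and no advantage over them is claimed. The point here is that the same effect occurs in a one-step extrapolation which solves no projected problem.

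The paper proceeds as follows. Subsection \ref{subsec:alg} states the algorithm and the setting. Section \ref{sec:ideal} uses an idealized iteration to motivate the definition of $\rho_*$. Section \ref{sec:simple} derives an exact error recurrence and treats general $r$. The main result is proved in section \ref{sec:cluster}, and the lower bound in section \ref{sec:lower}.

\subsection{The extrapolation algorithm}\label{subsec:alg}
The Euclidean inner product and norm are written $(\cdot,\cdot)$ and $\nr{\cdot}$. The following is the simple method of \cite{NP}, indexed as in section 3 of that paper.

\begin{algorithm}[Simple extrapolation]\label{alg:simple}
Choose $u_0$ and $m\ge1$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Set $h_k=\nr{u_k}$ and $x_k=u_k/h_k$.
\item If $k\le m$, set $x_k^\gamma=x_k$. Otherwise set
\[\gamma_k=-\nr{d_k}/\nr{d_{k-1}},\qquad x_k^\gamma=(1-\gamma_k)x_k+\gamma_kx_{k-1}.\]
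\item Set $u_{k+1}=Ax_k^\gamma$ and $d_{k+1}=u_{k+1}-\dfrac{(u_{k+1},x_k^\gamma)}{(x_k^\gamma,x_k^\gamma)}x_k^\gamma$.
\end{enumerate}
\end{algorithm}

Throughout, $A$ is real, symmetric and positive semi-definite, and arithmetic is exact. Scaling $A$ or $u_0$ changes neither the parameters nor the directions of the iterates. So we take the largest eigenvalue to be $1$, and write
\begin{equation}\label{eq:start}
u_0=\varphi+c\psi+v,\qquad A\varphi=\varphi,\quad A\psi=r\psi,\quad c>0.
\end{equation}
Here $\varphi$ and $\psi$ are unit vectors, $v$ is a sum of eigenvectors with eigenvalues in $[0,q]$, and $0<q<r<1$. Multiple eigenvalues are allowed. Unless $Au_0$ is already an eigenvector, any $u_0$ with a dominant component can be scaled to this form, with $r$ the second largest eigenvalue present in it. The case studied in \cite{NP} is $v=0$.

For $j\ge0$ the error is measured by
\[
E_j=\tan\angle(y_j,\varphi),\qquad y_j=x^\gamma_{m+j-1}.
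\]
Since $u_{m+j}=Ay_j$, we have $\tan\angle(u_{m+j},\varphi)\le rE_j$. Also $E_0=\nr{cr^{m-1}\psi+A^{m-1}v}$, which tends to zero as $m$ grows. If $E_j=0$ the iteration stops, and all statements refer to the steps before that. We abbreviate
\[a=1-r,\qquad \tau=\log(1/r).\]

\section{Motivation: idealized extrapolation}\label{sec:ideal}
The next three paragraphs are heuristic; only the definitions in them are used in the proofs. If normalization is ignored, the residuals satisfy
\[
z_{j+1}=A\big(z_j+g_j(z_j-z_{j-1})\big),\qquad g_j=\nr{z_j}/\nr{z_{j-1}}.
\]
While $z_j$ is essentially a positive multiple of $\psi$, this gives $g_{j+1}=rg_j$, which is the mechanism found in \cite{NP}. Meanwhile, a component with eigenvalue $q$ is multiplied at each step by about $\sigma(g_j)$, where
\[
\sigma(g)=\max\{|z| : z^2-q(1+g)z+qg=0\}.
\]
Define
\begin{equation}\label{eq:U}
U(G)=\int_q^G\log\frac{g}{\sigma(g)}\,\frac{dg}{g},\qquad G>0.
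\end{equation}
As $g_j$ falls from $G$ to $G'$, the relative size of that component changes by about $\exp((U(G')-U(G))/\tau)$. It shrinks while $g_j>q$, and then recovers.

Once it has caught up, the component along $\psi$ can pass through zero. The ratio $g_j$ then jumps from some value $1-b$ to $1+b$, the error rises, and a new arc begins. An arc reproduces itself when $U(1-b)=U(1+b)$.

The geometric mean of $g_j$ along such an arc is $\sqrt{1-b^2}$, which does not involve $r$. This suggests defining
\begin{equation}\label{eq:rhostar}
b_*=\min\{b\in(0,1):U(1-b)\ge U(1+b)\},\qquad \rho_*(q)=\sqrt{1-b_*^2}.
\end{equation}

\begin{lemma}\label{lem:rho}
The function $U$ is strictly decreasing on $(0,q]$ and strictly increasing on $[q,\infty)$. The number $b_*$ exists, $b_*>1-q$, and $q\le\rho_*(q)<1$. Moreover,
\[
\rho_*(q)=q\quad\text{if } q\ge3/4,\qquad \rho_*(q)\le1.11\,q^{0.85}\quad\text{if } q\le3/4.
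\]
\end{lemma}
\begin{proof}
The roots defining $\sigma(g)$ have product $qg$. Hence $\sigma(g)\ge\sqrt{qg}$, with equality if $q(1+g)^2\le4g$. The quadratic is positive at $z=g$ and at $z=q$. So real roots, which are positive, lie on one side of $g$ and on one side of $q$. It follows that $\sigma(g)<g$ for $g>q$, and $g<\sigma(g)\le q$ for $g<q$. This gives the monotonicity, and $U(1-b)<U(1+b)$ for $0<b\le1-q$.

From $\sigma(g)\ge\sqrt{qg}$ we get $U(G)\le\frac14\log^2(G/q)$ for $G\ge q$, and the reverse inequality for $G\le q$. Therefore $b_1=\sqrt{1-q^2}$ belongs to the set in \eqref{eq:rhostar}, and $1-q<b_*\le b_1$.

If $q\ge3/4$, then $\sqrt{1+q}+\sqrt{1-q^2}\le2$, which is the inequality $b_1/(2-b_1)\le\sqrt{1-q}$. It implies $q(1+g)^2\le4g$ for $|g-1|\le b_1$. On that interval $U(G)=\frac14\log^2(G/q)$, so $b_*=b_1$.

If $q\le3/4$, then $q(1+g)^2\le4g$ on $[q,2]$. Using this, and $\sigma\le q$ on $(0,q]$,
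\[
\tfrac14\log^2\frac{1+b_*}{q}=U(1+b_*)\le U(1-b_*)\le\tfrac12\log^2\frac{q}{1-b_*}.
\]
Thus $1-b_*^2\le2^{1-1/\sqrt2}q^{1+1/\sqrt2}$, which gives the last claim.
\end{proof}

\section{Analysis of simple extrapolation}\label{sec:simple}
We first put alg.~\ref{alg:simple} in a form close to the idealized one. Let $T$ be the restriction of $A$ to the span of $\psi$ and the eigencomponents of $v$, and let $S=I-T$. As long as $\beta_j=(y_j,\varphi)$ is positive, write
\[
y_j=\beta_j(\varphi+f_j),\quad z_j=Sf_j,\quad R_j=\nr{z_j},\quad w_j=z_j/R_j,\quad g_j=R_j/R_{j-1}.
\]
Then $E_j=\nr{f_j}$ and $R_j\le E_j\le R_j/a$. Also $x_{m+j}=\alpha_j(\varphi+Tf_j)$, where
\[\alpha_j=\beta_j/h_{m+j}=(1+\nr{Tf_j}^2)^{-1/2}.\]
The residual $d_{m+j}$ is the part of $(A-I)y_j=-\beta_jz_j$ orthogonal to $y_j$, so
\[
\nr{d_{m+j}}=\beta_j\chi_jR_j,\qquad \chi_j^2=1-\frac{(w_j,f_j)^2}{1+E_j^2}.
\]
With $\Gamma_j=-\gamma_{m+j}$, we have $\beta_1=\alpha_0$, and for $j\ge1$
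\begin{equation}\label{eq:Gamma}
\Gamma_j=g_j\frac{\beta_j\chi_j}{\beta_{j-1}\chi_{j-1}},\qquad \beta_{j+1}=\alpha_j+\Gamma_j(\alpha_j-\alpha_{j-1}).
\end{equation}
Dividing $y_{j+1}=(1+\Gamma_j)x_{m+j}-\Gamma_jx_{m+j-1}$ by $\beta_{j+1}$, and applying $S$ to the part orthogonal to $\varphi$, gives
\begin{equation}\label{eq:z}
z_1=Tz_0,\qquad z_{j+1}=T\big(z_j+\tilde g_j(z_j-z_{j-1})\big),
\end{equation}
where
\begin{equation}\label{eq:ep}
\tilde g_j=\frac{\Gamma_j\alpha_{j-1}}{\beta_{j+1}}=e^{\ep_j}g_j,\qquad
e^{\ep_j}=\frac{\beta_j\chi_j}{\beta_{j+1}\chi_{j-1}h_{m+j-1}}.
\end{equation}
All effects of the normalization are contained in the scalars $\ep_j$. Put $\ep_0=0$ and $\mu_j=\exp(\ep_0+\cdots+\ep_j)$.

Next set $p_0=0$ and $p_{j+1}=(z_{j+1}-z_j)/R_j$. Then \eqref{eq:z} becomes
\begin{equation}\label{eq:p}
p_{j+1}=e^{\ep_j}Tp_j-Sw_j,\qquad g_{j+1}w_{j+1}=w_j+p_{j+1}=T(w_j+e^{\ep_j}p_j),
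\end{equation}
and therefore
\begin{equation}\label{eq:psum}
p_j=-\sum_{i<j}\frac{\mu_{j-1}}{\mu_i}\,T^{j-1-i}Sw_i.
\end{equation}
Split each vector into its parts along and orthogonal to $\psi$:
\[
z_j=\zeta_j\psi+Z_j,\qquad w_j=\omega_j\psi+s_j,\qquad p_j=\nu_j\psi+V_j.
\]
If the quotients $\mu_{j-1}/\mu_i$ in \eqref{eq:psum} are at most $\bar\mu\le2$, then
\begin{equation}\label{eq:bounds}
|\nu_j|\le\bar\mu,\qquad \nr{V_j}\le\frac2{1-q},\qquad g_j\le3+\frac2{1-q}.
\end{equation}
In that case the $\psi$ component of \eqref{eq:p} reads
\begin{equation}\label{eq:nu}
\nu_{j+1}=r\nu_j-a\omega_j+\bigo(|\ep_j|),\qquad \zeta_{j+1}/\zeta_j=1+\nu_{j+1}/\omega_j,
\end{equation}
the second relation for $\omega_j\ne0$.

Two more tools are needed. The first bounds $\ep_j$ near the solution.

\begin{lemma}\label{lem:local}
Let $\bar g\ge1$, $j\ge1$, and $\bar E_j=\max\{E_i:\max(0,j-3)\le i\le j\}$. Suppose $\beta_i>0$ and $\Gamma_i\le2\bar g$ for $i\le j$, and $\bar E_j$ is below a threshold depending only on $\bar g$. Then
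\[
\beta_{j+1}>0,\qquad |\ep_j|+|\Gamma_j/g_j-1|\le C(\bar g)\bar E_j^2,\qquad \Gamma_{j+1}\le2g_{j+1}.
\]
\end{lemma}
\begin{proof}
Both $\alpha_i$ and $\chi_i$ lie in $[(1+E_i^2)^{-1/2},1]$, and $\beta_0=(1+E_0^2)^{-1/2}$. By \eqref{eq:Gamma}, the numbers $\beta_{j-1},\beta_j,\beta_{j+1}$ are $1+\bigo(\bar E_j^2)$. So is $h_{m+j-1}=\beta_{j-1}/\alpha_{j-1}$. Insert these into \eqref{eq:Gamma} and \eqref{eq:ep}, and use $\chi_{j+1}\le1$.
\end{proof}

The second is an energy inequality. Let $B=TS^{-1}$, and let $w,p$ lie in an invariant subspace on which $T\le tI$, with $t>0$. Put $\hat w=w+p$ and $p^+=Tp-Sw=T\hat w-w$. Since $BS=T$,
\begin{equation}\label{eq:energy}
\begin{split}
(Bp,p)-(Bp^+,p^+)&=(T\hat w,\hat w)+\nr{T\hat w}^2-2(T\hat w,w)\\
&\ge(1+1/t)\nr{T\hat w}^2-2(T\hat w,w).
\end{split}
\end{equation}

\begin{theorem}\label{thm:all}
Let $u_0$ be as in \eqref{eq:start}, and let $0<\eps<1$. There are constants $\delta(r,\eps)>0$, $C_1(r)$ and $C_2(r,q,\eps)$ with the following property. If $m$ is large enough that $E_0\le\delta$, then for all $j\ge0$
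\begin{align}
E_j&\le C_1r^jE_0,\label{eq:all1}\\
E_j&\le C_1(1+\eps)^jr^{j(j+1)/2}E_0+C_2(C_1\sqrt q)^j\,q^{m-1}\nr v.\label{eq:all2}
\end{align}
\end{theorem}

For $v=0$, \eqref{eq:all2} recovers the decay found in \cite{NP}, up to the factor $C_1(1+\eps)^j$, and for every $r\in(0,1)$.

\begin{proof}
In this proof $C$ and $\bigo$ depend only on $r$, and $\bar g=3+2/a$.

\emph{Proof of \eqref{eq:all1}.} Assume inductively that $\beta_j>0$ and $\Gamma_j\le2\bar g$ for $j\le J+1$, and that $\sum_{j\le J}|\ep_j|\le\log2$. This holds for $J=0$ if $\delta$ is small. Then \eqref{eq:bounds} holds for $j\le J+1$.

Let $K_j=(Bp_j,p_j)$ and $\xi_j=g_j/r$. For $1\le j\le J$, \eqref{eq:energy} with $t=r$ gives
\[
K_{j-1}-K_j\ge(1+1/r)g_j^2-2g_j(w_j,w_{j-1})-C|\ep_{j-1}|.
\]
Since $w_j+p_j=(1+g_j)w_j-w_{j-1}$, \eqref{eq:p} also gives
\[
\xi_{j+1}^2\le(1+g_j)^2+1-2(1+g_j)(w_j,w_{j-1})+C|\ep_j|.
\]
Eliminate the inner product. With $\pi_j=(1+r)\xi_j/(1+r\xi_j)$, the result is
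\begin{equation}\label{eq:K}
\frac{K_{j-1}-K_j}{r}\ge\xi_j^2-\xi_j+\frac{\pi_j(\xi_{j+1}^2-1)}{1+r}-C(|\ep_{j-1}|+|\ep_j|).
\end{equation}
Let $\Phi(x)=x-1-\log x\ge0$. Then
\[
\xi_j^2-\xi_j\ge\log\xi_j+\Phi(\xi_j),\qquad
\pi_j\xi_{j+1}^2-\pi_j\ge2\log\xi_{j+1}-\Phi(\pi_j).
\]
As $\pi_j$ lies between $1$ and $\xi_j$, we have $\Phi(\pi_j)\le\Phi(\xi_j)$. Hence the right side of \eqref{eq:K} is at least
\[\log\xi_j+\frac{2}{1+r}\log\xi_{j+1}-C(|\ep_{j-1}|+|\ep_j|).\]
Sum over $j$, and put $\ell_j=\log(R_j/(r^jR_0))$. Since $K_0=0\le K_J$ and $\ell_1\le0$,
\[
\ell_J+\frac2{1+r}\ell_{J+1}\le C.
\]
Also $\ell_J\ge\ell_{J+1}-\log(\bar g/r)$, so $\ell_{J+1}\le C$. This is \eqref{eq:all1} at $j=J+1$. Lemma \ref{lem:local} now gives
\begin{equation}\label{eq:epsmall}
|\ep_j|\le C\delta^2r^{2j}
\end{equation}
for $j\le J+1$, and closes the induction when $\delta$ is small.

\emph{Proof of \eqref{eq:all2}.} Since $\tilde g_j\le2\bar g$, induction in \eqref{eq:z} gives $\nr{Z_j}\le(r\Theta)^j\nr{Z_0}$, where $\Theta=(2\bar g+2)\sqrt q/r$. Let $L\ge2$, and call an index $l$ \emph{clean} if $R_l>L\Theta^l\nr{Z_0}$. At such an index $\nr{s_l}\le r^l/L$ and $R_l\le2|\zeta_l|$.

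Because $\nr{Z_0}\le q^{m-1}\nr v$, the estimate is immediate if $j$ is not clean. Otherwise let $[i,j]$ be the longest run of clean indices ending at $j$. Put $G_l=1+\nu_l\sgn\omega_l$, so that $|G_l|\le3$, and put $\eta=L^{-2}+\delta^2$. By \eqref{eq:nu} and \eqref{eq:epsmall}, for $i\le l<j$,
\[
\zeta_{l+1}/\zeta_l=rG_l+\bigo(\eta r^{2l}).
\]
If this quotient is positive, then $G_{l+1}=rG_l+\bigo(\eta r^{2l})$ as well. If it is negative, then $\nu_{l+1}$ has the sign of $\omega_{l+1}$, so $G_{l+1}\ge1$.

Choose $L$ large and $\delta$ small. If $G_n\ge1$ at an index $n$ of the run, these relations give inductively
\begin{equation}\label{eq:run}
\zeta_{l+1}/\zeta_l=r^{l+1-n}G_n(1+\bigo(\eta))>0,\qquad n\le l<j.
\end{equation}
If $i=0$, take $n=0$ and $G_0=1$. This bounds $E_j$ by the first term of \eqref{eq:all2}.

If $i>0$, then \eqref{eq:run} shows that the run contains at most one sign change. Up to and including that step, $|\zeta_{l+1}/\zeta_l|\le4r^{l-i}$. From the index $n$ following it, $|\zeta_{l+1}/\zeta_l|\le4r^{l-n}$. Thus
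\[
|\zeta_j|\le M^2\Theta^{j-i}|\zeta_i|,\qquad M=\sup_{k\ge0}\prod_{l=0}^{k-1}\frac{4r^l}{\Theta}<\infty.
\]
Finally $|\zeta_i|\le\bar gR_{i-1}\le\bar gL\Theta^{i-1}\nr{Z_0}$. This bounds $E_j$ by the second term.
\end{proof}

\section{Clustered eigenvalues}\label{sec:cluster}
Now fix $q$ and let $a=1-r$ be small. The number of preliminary steps is assumed to satisfy
\begin{equation}\label{eq:H}
c^2r^{2(m-1)}(1-r^2)<1,\qquad (q/r)^{m-1}\nr v\le(1-r)^2c.
\end{equation}
The first condition is that of \cite[Theorem 1]{NP}. The second is vacuous when $v=0$. Note that $E_0$ is not required to be small.

In this section $\bar g=3+2/(1-q)$. Positive constants $C$ and $c_0$ may change from line to line. They, and the symbols $\bigo$ and $o$ as $a\to0$, are uniform in $A$, $u_0$, $m$ and the iteration index.

The components $Z_j$ are controlled by the following form of the frozen coefficient argument for slowly varying systems, cf.\ \cite{Des}.

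\begin{lemma}\label{lem:slow}
Given $q$ and $\delta_0,\eta>0$, there are $\delta_1>0$ and $C$ with the following property. Let $Z_j$ satisfy the recurrence \eqref{eq:z} for $i<j<J$, with $0\le\tilde g_j\le2\bar g$, in a subspace on which $0\le T\le qI$. Let $\hat g_j\in[\delta_0,3]$ satisfy $|\hat g_{j+1}-\hat g_j|\le\delta_1$. Suppose that $|\tilde g_j-\hat g_j|>\delta_1$ for at most $N$ of these indices. Then
\[
\nr{Z_J}\le C^{N+1}(\nr{Z_i}+\nr{Z_{i+1}})\prod_{j=i+1}^Je^\eta\sigma(\hat g_j).
\]
\end{lemma}
\begin{proof}
An eigencomponent with eigenvalue $t\in[0,q]$ is propagated by the matrices $M(t,\tilde g_j)$, where
\[M(t,g)=\begin{pmatrix}t(1+g)&-tg\\1&0\end{pmatrix}.\]
For $g>0$ the spectral radius of $M(t,g)$ is
\[\sqrt{tg}\,\exp\operatorname{arccosh}\max\{1,\sqrt t(1+g)/(2\sqrt g)\}.\]
This increases with $t$, so it is at most $\sigma(g)$. By Schur triangularization, $\nr{M(t,g)^n}\le Cn\sigma(g)^n$, uniformly for $t\in[0,q]$ and $g\in[\delta_0,3]$.

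Fix $n$ with $Cn\le\frac12e^{\eta n}$, and cut the indices into blocks of length $n$. If $\delta_1$ is small, uniform continuity bounds the matrix product over a full block without exceptional indices by the product of $e^\eta\sigma(\hat g_j)$ over that block. There are at most $N+1$ other blocks, and each costs a bounded factor. Squaring and summing over the eigencomponents completes the proof.
\end{proof}

Next we treat the first steps, during which the normalization is not a small perturbation.

\begin{lemma}\label{lem:base}
Assume \eqref{eq:H}, and let $j_0=\lceil a^{-3/5}\rceil$. If $a$ is small, then for $1\le j\le j_0+1$ we have $\beta_{j+1}>0$, $\mu_j=1+o(1)$, $\Gamma_j=1+o(1)$, and
\[
\nr{Z_j}\le Ca\zeta_j,\qquad \nu_j=-(1+o(1))aj,\qquad \zeta_j/\zeta_{j-1}=1-(1+o(1))aj.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:H}, $\zeta_0=acr^{m-1}\le\sqrt a$ and $\nr{Z_0}\le a\zeta_0$. Let $\kappa=a^{2/5}$, so that $aj_0=\bigo(\kappa)$. For some $j\le j_0$, assume inductively that
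\[
\beta_{i+1}>0,\quad |\mu_i-1|\le a^{1/10},\quad \zeta_i>0,\quad \nr{Z_i}\le a^{3/4}\zeta_i\qquad(0\le i\le j).
\]
This holds for $j=0$. The stated formulas for $\nu_i$ and $\zeta_i/\zeta_{i-1}$ follow for $i\le j+1$ from \eqref{eq:psum} and \eqref{eq:nu}. Also $\tilde g_i=1+o(1)$ for $i\le j$. Apply lemma \ref{lem:slow} with $\hat g_i=1$, noting that $\sigma(1)=\sqrt q$. It gives $\nr{Z_i}\le Cq^{i/4}\nr{Z_0}$, and hence $\nr{Z_i}\le Ca\zeta_i$, for $i\le j+1$.

For these $i$ it follows that
\[f_i=(\zeta_i/a)(\psi+\bigo(a^2)),\qquad w_i=\psi+\bigo(a),\qquad E_i\le2a^{-1/2}.\]
In particular $E_i^2-(w_i,f_i)^2=\bigo(a)$. Together with $\zeta_i/\zeta_{i-1}=1+\bigo(\kappa)$, this yields
\begin{gather*}
\chi_i=\alpha_i(1+\bigo(a)),\qquad h_{m+i}=\nr{y_i}(1+\bigo(a)),\\
\alpha_i/\alpha_{i-1}=1+\bigo(\kappa),\qquad \nr{x_{m+i}-x_{m+i-1}}=\bigo(\kappa).
\end{gather*}
Since $\beta_i=h_{m+i}\alpha_i$, \eqref{eq:Gamma} gives $\Gamma_i=(1+\bigo(\kappa))\nr{y_i}/\nr{y_{i-1}}$. On the other hand, $\nr{y_0}=\nr{y_1}=1$ and
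\[
\nr{y_{i+1}}^2=1+\Gamma_i(1+\Gamma_i)\nr{x_{m+i}-x_{m+i-1}}^2.
\]
Thus $\nr{y_i}\le2$ implies $\Gamma_i\le3$, which implies $1\le\nr{y_{i+1}}\le1+C\kappa^2$. So for all $i\le j+1$ we have $h_{m+i}=1+\bigo(\kappa^2)$ and $\Gamma_i=1+\bigo(\kappa)$. Hence $\beta_{j+2}=\alpha_{j+1}(1+\bigo(\kappa))>0$.

Finally the product of the factors in \eqref{eq:ep} telescopes:
\[
\mu_{j+1}=\frac{\beta_1\chi_{j+1}}{\chi_0\beta_{j+2}}\prod_{i=0}^jh_{m+i}^{-1}=1+\bigo(\kappa+j_0\kappa^2)=1+\bigo(a^{1/5}).
\]
This closes the induction.
\end{proof}

The main theorem follows the iteration through all later steps.

\begin{theorem}\label{thm:main}
Let $0<q<1$, $\rho_*(q)<\rho<1$ and $0<\eps<1$. There are $r_0\in(q,1)$ and $C$, depending only on $q$, $\rho$ and $\eps$, with the following property. Let $A$ be symmetric positive semi-definite, let $u_0$ be as in \eqref{eq:start} with $r\ge r_0$, and let $m$ satisfy \eqref{eq:H}. Then alg.~\ref{alg:simple} satisfies the following for $j\ge1$.
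\begin{enumerate}
\item[(a)] If $r^j\ge q$, then $|\gamma_{m+j}+r^j|\le\eps$ and
\[r^{(1+\eps)j(j+1)/2}\le E_j/E_0\le r^{(1-\eps)j(j+1)/2}.\]
\item[(b)] If $r^j<q$, then $E_j\le E_0\exp(-(1-q)^2j/6)$.
\item[(c)] For all $j$, $E_j\le E_0\,e^{C/(1-r)}\rho^j$.
\end{enumerate}
In particular, if $q\ge3/4$, then (c) holds for any $\rho\in(q,1)$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} It suffices to prove the bounds on $E_j=\nr{S^{-1}z_j}$ for solutions of \eqref{eq:z} which start as in lemma \ref{lem:base}, and have $\tilde g_j=e^{\ep_j}g_j$ with
\begin{equation}\label{eq:boot}
\sum_{j\ge j_0}|\ep_j|\le a^3.
\end{equation}
Indeed, suppose that for the actual iteration $\beta_j>0$ and $\Gamma_j\le2\bar g$ for $j\le J+1$, and $\sum_{j_0\le j\le J}|\ep_j|\le a^3$. By lemmas \ref{lem:local} and \ref{lem:base} this holds for $J=j_0$. Continue the recurrence with $\ep_j=0$ for $j>J$. Then (a) and (b) give, for the actual errors,
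\[
E_j\le2a^{-1/2}\exp(-c_0\min\{aj^2,j\}),\qquad j\le J+1.
\]
As $aj_0^2\ge a^{-1/5}$, the sum of $\bar E_j^2$ over $j_0\le j\le J+1$ is $o(a^3)$. Lemma \ref{lem:local} then advances the supposition from $J$ to $J+1$. It also shows that $\Gamma_j=g_j+o(1)$ for $j\ge j_0$.

From now on assume \eqref{eq:boot}. Then $\mu_j=1+o(1)$ for all $j$, so \eqref{eq:bounds} holds with $\bar\mu=1+o(1)$.

\emph{Step 2: arcs.} The indices $j\ge j_0$ will be divided into arcs. At the first index $i$ of an arc, the sign of $\psi$ is chosen so that $\omega_i>0$, and $b=\nu_i$ is called the \emph{speed}. The first arc has $i=j_0$ and $b=o(1)$. It will be shown inductively that each later arc has
\begin{equation}\label{eq:later}
b\ge1-q,\qquad \omega_i\ge(1-q)/\bar g.
\end{equation}

By lemma \ref{lem:rho} we can fix $\bar b\in(1-q,b_*)$ with $1-\bar b^2<\rho^2$. Then fix $\eta>0$ and $0<\delta<(1-\bar b)/2$ such that $U(1)\ge3\eta$ and, for $x\in[1-q,\bar b]$,
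\[
U(1+x)-U(1-x)\ge2\eta,\qquad U(1-x-2\delta)\le U(1-x)+\eta.
\]
Put $\delta_0=\min\{(1-\bar b-2\delta)/2,\ q^2/3\}$.

For an arc of speed $b$, let $[b]$ be the point of $[1-q,\bar b]$ nearest to $b$, and let $\theta=1-[b]-2\delta$. For the first arc and for later ones alike,
\begin{equation}\label{eq:theta}
2\delta_0\le\theta\le q-2\delta,\qquad U(\theta)\le U(1+b)-\eta.
\end{equation}
Let $\hat g_j=(1+b)r^{j-i}$, and let $k$ be the first index with $\hat g_k\le\theta$. Then $k-i=\bigo(1/a)$. Write $G_j=1+\nu_j$, so that \eqref{eq:nu} gives
\begin{equation}\label{eq:G}
G_{j+1}=rG_j+a(1-\omega_j)+\bigo(|\ep_j|).
\end{equation}

Suppose that $\omega_j\ge c_0$ for $i\le j<J$, and that $\sum_{i\le j<J}\nr{s_j}^2\le C$. Use $0\le1-\omega_j\le\nr{s_j}^2$ and $g_j\omega_j=\omega_{j-1}+\nu_j$. Then \eqref{eq:nu} and \eqref{eq:G} give
\begin{equation}\label{eq:track}
\begin{aligned}
G_j&=\hat g_j+\bigo(a),&&i\le j\le J,\\
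\zeta_j/\zeta_{j-1}&=\hat g_j+\bigo(a+\nr{s_{j-1}}^2),&&i<j\le J,\\
\tilde g_j&=\hat g_j+\bigo(a+\nr{s_{j-1}}^2+\nr{s_j}^2),&&i<j<J.
\end{aligned}
\end{equation}
The next two steps verify the supposition for all $J\le k+1$.

\emph{Step 3: the rise.} Let $i'$ be the first index $j\ge i$ with $\nu_{j+1}<0$. On the first arc $i'=i$. On a later arc, $\zeta_{j+1}\ge\zeta_j>0$ for $i\le j<i'$. Therefore $g_{j+1}^2\ge P_j:=\omega_j^2/\omega_{j+1}^2$, and
\[
g_{j+1}^2\nr{s_{j+1}}^2-\nr{s_j}^2\ge P_j-1\ge\log P_j.
\]
Apply \eqref{eq:energy} with $t=q$ to the parts of \eqref{eq:p} orthogonal to $\psi$. Using $2(y,s)\le\nr y^2/q+q\nr s^2$, we get
\[
(BV_j,V_j)-(BV_{j+1},V_{j+1})\ge g_{j+1}^2\nr{s_{j+1}}^2-q\nr{s_j}^2-C|\ep_j|.
\]
Hence $\mathcal E_j=(BV_j,V_j)-\log\omega_j^2\ge0$ satisfies
\[
\mathcal E_j-\mathcal E_{j+1}\ge(1-q)\nr{s_j}^2-C|\ep_j|,\qquad i\le j<i'.
\]
By \eqref{eq:bounds} and \eqref{eq:later}, $\mathcal E_i\le C$. So $\omega_j\ge c_0$ on $[i,i']$, and $\sum_{i\le j\le i'}\nr{s_j}^2\le C$. Now \eqref{eq:track} shows that $i'$ is finite and $\hat g_{i'}=1+\bigo(a)$. Thus $i'<k$, and $i'-i\ge c_0/a$ on later arcs.

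\emph{Step 4: the fall to level $\theta$.} We claim that $\omega_J>0$ and $\nr{s_J}\le Ca$ for $i'\le J\le k$. Assume inductively that $\omega_j>0$ and $\nr{s_j}^2\le a$ for $i'\le j<J$. By step 3 and $k-i=\bigo(1/a)$, the relations \eqref{eq:track} hold.

The quotients $\zeta_j/\zeta_{j-1}$ are at least $1$ for $i<j\le i'$, and at least $\delta_0$ for $i'<j\le J$. So $\zeta_J>0$ and
\begin{equation}\label{eq:zeta}
\log(\zeta_J/\zeta_i)=\sum_{j=i+1}^J\log\hat g_j+\bigo(1).
\end{equation}
By \eqref{eq:track}, lemma \ref{lem:slow} applies with a bounded number $N$ of exceptional indices. For any fixed $\eta'>0$ it gives
\begin{equation}\label{eq:ratio}
\frac{\nr{Z_J}}{\zeta_J}\le C\,\frac{\nr{Z_i}+\nr{Z_{i+1}}}{\zeta_i}\,
\exp\sum_{j=i+1}^J\Big(\eta'+\log\frac{\sigma(\hat g_j)}{\hat g_j}\Big).
\end{equation}

If $\eta'$ is small enough, the sum is at most $-c_0(J-i)$. When $\hat g_J\ge\sqrt q$ this holds term by term, since $\sigma(g)<g$ on $[\sqrt q,3]$. Otherwise, comparison with the integral \eqref{eq:U} gives
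\begin{align*}
\tau\sum_{j=i+1}^J\log\frac{\sigma(\hat g_j)}{\hat g_j}
&=U(\hat g_J)-U(1+b)+o(1)\\
&\le\max\{U(\sqrt q),U(\theta)\}-U(1+b)+o(1)\le-c_0,
\end{align*}
by \eqref{eq:theta} and $U(\sqrt q)<U(1)$. This suffices, because $J-i=\bigo(1/\tau)$.

On the first arc, the quotient in front of the exponential in \eqref{eq:ratio} is $\bigo(a)$ by lemma \ref{lem:base}. On later arcs it is bounded, and $J-i\ge c_0/a$. In both cases $\nr{s_J}\le Ca$. The constant does not depend on $J$, so the induction closes for small $a$. Note that the derivation of \eqref{eq:zeta} applies to every $J\in[i,k]$.

This already proves (a). On the first arc $\theta=q-2\delta$ and $\hat g_j=r^{j+o(j_0)}$, so $r^j\ge q$ implies $j\le k$. For these $j$, lemma \ref{lem:base} and \eqref{eq:track} give
\[
\zeta_j/\zeta_{j-1}=r^{j(1+o(1))},\qquad g_j=r^j+o(1),\qquad E_j=(\zeta_j/a)(1+\bigo(a^4)).
\]
The last relation also holds for $j=0$. Multiplying the quotients gives the bounds on $E_j/E_0$. The bound on $\gamma_{m+j}$ follows from lemma \ref{lem:base} for $j\le j_0$, and from step 1 for $j>j_0$.

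\emph{Step 5: the end of the arc.} Let $n\le\infty$ be the last index such that $\omega_k,\ldots,\omega_n$ are all positive. Step 4 and \eqref{eq:nu} show that $n>k$. For $k\le j<n$, the positivity of $\zeta_{j+1}$ means that $\omega_j>-\nu_{j+1}$. Inserting this in \eqref{eq:nu} gives $\nu_{j+1}\le\nu_j+C|\ep_j|$. Consequently
\begin{equation}\label{eq:mixed}
G_j\le\theta+\bigo(a)<q\quad(k\le j\le n),\qquad \omega_j\ge1-q\quad(k\le j<n).
\end{equation}

Suppose $n$ is finite and the iteration does not stop at $n+1$. Since $\nu_j$ changes by $\bigo(a)$ per step, $b^+:=-\nu_{n+2}$ satisfies
\begin{equation}\label{eq:speed}
b^+\ge[b]+\delta.
\end{equation}
Also $g_{n+2}\omega_{n+2}=\omega_{n+1}+\nu_{n+2}\le-b^+$. After reversing the sign of $\psi$, the index $i^+=n+2$ therefore starts an arc of speed $b^+$ which satisfies \eqref{eq:later}. By \eqref{eq:speed}, all speeds after the first are at least $1-q+\delta$, and all but a bounded number of them exceed $\bar b$.

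\emph{Step 6: a potential.} Let $\varrho$ be either $\rho$ or $\rho_1=\sqrt{1-(1-q)^2}$. In both cases $\varrho\ge q$. Define
\[
X(G)=\log\frac{\max\{G,\delta_0\}}{\varrho},\qquad
\Lambda_j=\log\zeta_j-j\log\varrho+\frac{X(G_j)^2}{2\tau},
\]
where the signs are those of the arc containing $j$. The function $X^2$ is Lipschitz on bounded sets.

For $i\le j\le k$, the numbers $X(\hat g_j)$ form an arithmetic progression with difference $-\tau$. So
\[
\sum_{l=i+1}^j\log\frac{\hat g_l}{\varrho}=\frac{X(\hat g_i)^2-X(\hat g_j)^2}{2\tau}+\bigo(1).
\]
With \eqref{eq:track} and \eqref{eq:zeta}, this gives $\Lambda_j=\Lambda_i+\bigo(1)$.

For $k\le j<n$, put $X_j=X(G_j)$. Then $X_{j+1}\le0$ by \eqref{eq:mixed}, and $X_{j+1}-X_j\ge-\tau-C|\ep_j|$ by \eqref{eq:G}. Since $\nu_{j+1}<0$, \eqref{eq:nu} gives $\zeta_{j+1}/\zeta_j\le G_{j+1}$. Therefore
\[
\Lambda_{j+1}-\Lambda_j\le X_{j+1}+\frac{X_{j+1}(X_{j+1}-X_j)}{\tau}\le\frac{C|\ep_j|}{\tau}.
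\]
By \eqref{eq:boot}, it follows that $\Lambda_j\le\Lambda_i+C$ for $i\le j\le n$, however long the arc is.

Moreover $R_j\le C\zeta_j$ for $i\le j<n$, and $R_j\le C\zeta_{n-1}$ for $n\le j\le n+2$. Hence
\begin{equation}\label{eq:RLambda}
\log R_j\le\Lambda_i+j\log\varrho+C,\qquad i\le j\le n+1.
\end{equation}
At the change of arc, $G_{n-1}=1-b^++\bigo(a)$, and the next arc starts with $G=1+b^+$. With $g_-=\max\{1-b^+,\delta_0\}$, we obtain
\begin{equation}\label{eq:jump}
\Lambda_{i^+}\le\Lambda_i+C+\frac1{2\tau}\log\frac{1+b^+}{g_-}\,\log\frac{(1+b^+)g_-}{\varrho^2}.
\end{equation}
The first logarithm is bounded, and is at least $\log(2-q)>0$. Also $(1+b^+)\delta_0\le\frac34\varrho^2$. So $\Lambda_{i^+}\le\Lambda_i+C/\tau$ always. If $1-(b^+)^2\le\varrho^2-c_0$, then $\Lambda_{i^+}\le\Lambda_i$ for small $a$.

\emph{Step 7: conclusion.} By lemma \ref{lem:base},
\[
\Lambda_{j_0}\le\log\zeta_0+\big(\tfrac12\log^2\varrho+o(1)\big)/\tau.
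\]
Recall that $E_j/E_0\le R_j/\zeta_0$. For $\varrho=\rho$, step 5 shows that $\Lambda$ increases from the start of one arc to the start of the next only a bounded number of times. Then \eqref{eq:RLambda} gives (c) for $j\ge j_0$. For $j<j_0$, (c) follows from (a).

For $\varrho=\rho_1$ it never increases, since all later speeds are at least $1-q+\delta$. If $r^j<q$, then $1/\tau<j/\log(1/q)\le j/\log(1/\rho_1)$. So \eqref{eq:RLambda} gives
\[
\log(E_j/E_0)\le j\big(\tfrac12\log\rho_1+o(1)\big)\le-j\big(\tfrac14(1-q)^2-o(1)\big).
\]
This proves (b). The last sentence of the theorem follows from lemma \ref{lem:rho}.
\end{proof}

\begin{remark}[Iteration counts]\label{rem:count}
The constant in (c) is large, but (a) and (b) contain no such factor. Under the hypotheses of theorem \ref{thm:main}, they show that $E_j\le e^{-L}E_0$ for all
\[
j\ge C\big(\sqrt{L/(1-r)}+L\big).
\]
For fixed $q$, $c$ and $\nr v$, condition \eqref{eq:H} adds $\bigo(\log(1/(1-r)))$ preliminary steps. For comparison, the rates $r$ and $r/(1+\sqrt{1-r^2})$ correspond to counts of order $L/(1-r)$ and $L/\sqrt{1-r}$.

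Theorems \ref{thm:all} and \ref{thm:main} together also cover every $r\in(q,1)$. For $m$ sufficiently large, $\limsup_jE_j^{1/j}\le\max\{r_0,\rho\}<1$, a bound that does not depend on $r$.
\end{remark}

\section{Sharpness of the rate}\label{sec:lower}
The lower bound rests on a confluent Christoffel--Darboux identity, cf.\ \cite[Section 3.2]{Sz}. It also uses Markov's inequality \cite[Section 5.1]{BE}: a polynomial $F$ of degree at most $j$ satisfies $\nr{F'}_\infty\le(2j^2/q)\nr F_\infty$, where the norms are taken on $[0,q]$.

\begin{theorem}\label{thm:lower}
Let $0<q<r<1$ and $m=1$. Fix positive values of $c$ and $\nr v$, small enough that theorem \ref{thm:all} applies. For each $N\ge2$ there are a diagonal matrix of order $N+2$ and a vector $u_0$ as in \eqref{eq:start}, with these values, such that
\[
E_j\ge\frac{(1-q)^2\nr v^2}{36E_0}\,\frac{q^j}{j^3},\qquad1\le j<N.
\]
\end{theorem}
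\begin{proof}
Let $A$ have the eigenvalues $1$, $r$, and
\[t_l=\frac q2\Big(1+\cos\frac{(2l-1)\pi}{2N}\Big),\qquad l=1,\ldots,N.\]
Choose $v$ so that $Z_0=Sv$ has equal coordinates along the last $N$ eigenvectors. By \eqref{eq:z}, $Z_j=F_j(T)Z_0$, where
\[
F_0=1,\quad F_1=t,\quad F_{j+1}=t\big((1+\tilde g_j)F_j-\tilde g_jF_{j-1}\big).
\]
Expand $F_j$ in the Chebyshev polynomials of $[0,q]$. Their discrete orthogonality at the points $t_l$ and the Cauchy--Schwarz inequality give, for $j<N$,
\begin{equation}\label{eq:sup}
\nr{F_j}_\infty^2\le\frac{2j+1}N\sum_{l=1}^NF_j(t_l)^2\le(2j+1)\frac{R_j^2}{\nr{Z_0}^2}.
\end{equation}
Since $F_j(1)=1$, this shows in particular that the iteration does not stop before step $N$.

Put $D_j=2t(F_{j+1}'F_j-F_j'F_{j+1})-F_jF_{j+1}$. The recurrence gives
\[
D_0=t,\qquad D_j=t(1+\tilde g_j)F_j^2+t\tilde g_jD_{j-1}.
\]
The proof of theorem \ref{thm:all} shows that $\mu_j\ge1/2$. Hence
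\[
D_j(q)\ge q^{j+1}\prod_{i=1}^j\tilde g_i=q^{j+1}\mu_j\frac{R_j}{R_0}\ge\frac{q^{j+1}R_j}{2R_0}.
\]
For $j+1<N$, Markov's inequality and \eqref{eq:sup} give
\[
D_j(q)\le9(j+1)^2\nr{F_j}_\infty\nr{F_{j+1}}_\infty\le18(j+1)^3\frac{R_jR_{j+1}}{\nr{Z_0}^2}.
\]
Compare the two bounds and cancel $R_j$. The result follows from $E_{j+1}\ge R_{j+1}$, $R_0\le E_0$ and $\nr{Z_0}\ge(1-q)\nr v$.
\end{proof}

The data in theorem \ref{thm:lower} can be chosen to satisfy \eqref{eq:H} as well. So for no $r$ can an estimate $E_j\le C\rho^jE_0$ hold with $\rho<q$ and $C$ independent of the dimension. Thus the threshold $q$ in theorem \ref{thm:main}(c) is optimal for $q\ge3/4$. Taking $q$ close to $r$ shows that the rate in \eqref{eq:all1} is also optimal among such estimates. The theorem does not bound the asymptotic rate of one fixed matrix from below.

\section{Conclusion}\label{sec:conc}
We have shown that simple extrapolation, started after enough power steps, converges for symmetric positive semi-definite matrices from every vector with a dominant component. When the two largest eigenvalues are sufficiently clustered relative to the third, the decay $r^{j(j+1)/2}$ of \cite{NP} describes the first part of the iteration. The later rate is controlled by the third eigenvalue. For $q\ge3/4$, the best dimension-independent rate tends to $q$ as $r\to1$.

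For $q<3/4$, the limiting rate is only located between $q$ and $\rho_*(q)$. The threshold $r_0$ has not been made explicit. Convergence without preliminary steps, and the augmented method of \cite{NP}, are not covered by this analysis.

\end{document}
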